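\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\C{{\mathcal{C}}}
\def\V{{\mathcal{V}}}
\def\M{{\mathcal{M}}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Completeness of Semidefinite Programming\\
for Homogeneous Entropy Inequalities:\\
A Classification by Order and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Costa's entropy power inequality and the sign conditions on derivatives of differential entropy lead to inequalities $\int E/p_t^{2m-1}\,\d x\ge0$. Here $p_t$ is a density on $\R^n$ smoothed by Gaussian noise, and $E$ is a polynomial in $p_t$ and its derivatives whose monomials have degree $2m$ and total order $2m$. Guo, Yuan and Gao gave a procedure that searches for proofs of such inequalities by semidefinite programming. We show that, with the semidefinite program solved exactly, it proves every true inequality of this type if and only if $m=1$, or $n=1$ and $m\le3$. For every other pair $(m,n)$ the cone of true inequalities is not semialgebraic, so no semidefinite program of any finite size describes it. For inequalities invariant under orthogonal transformations, the procedure is also complete for $m=2$ in every dimension, while the cone is not semialgebraic for $m\ge4$, or for $m=3$ and $n\notin\{1,6\}$. We also show that the procedure already uses all integral identities of the given degree and order.
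\end{abstract}

\section{Introduction}

Many sharp information inequalities are proved by differentiating entropy along the heat flow. Let $X$ be a random vector in $\R^n$ with density $p$, let $Z_t\sim N_n(0,tI)$ be independent of $X$, and let $p_t$ and $H(X_t)$ be the density and the differential entropy of $X_t=X+Z_t$. Costa's {\em entropy power inequality (EPI)} \cite{Costa,Villani} states that $e^{2H(X_t)/n}$ is concave in $t$. Following McKean \cite{McKean}, Cheng and Geng \cite{CG} studied the inequalities
$$D(m,n):\quad(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t)\ge0$$
and proved $D(3,1)$ and $D(4,1)$. These problems lead to inequalities
\begin{equation}\label{eq-main}
\int_{\R^n}\frac{E}{p_t^{2m-1}}\,\d x\ge0\qquad\hbox{for all densities $p$ and all $t>0$},
\end{equation}
where $E$ is a {\em $2m$th-order differential form}: a real polynomial in $p_t$ and its spatial derivatives whose monomials have degree $2m$ and total order $2m$.

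Guo, Yuan and Gao \cite{GYG} gave a general procedure for \eqref{eq-main}. It generates {\em constraints}, which are forms whose integral always vanishes. It then uses {\em semidefinite programming (SDP)} to write $E$ as a constraint plus a {\em sum of squares (SOS)}. The procedure proved Costa's EPI and $D(3,n)$ for $n\le4$, and found no proof of $D(5,1)$ or $D(4,2)$. The authors pointed out that an inequality might be true without having an SOS proof, and they posed the problem of finding further constraints. Related methods appear in \cite{JM,ZAG}. SDP has since given further inequalities \cite{GYG2,LG}, recently with certificates that have denominators \cite{AH}. In the other direction, Gu and Sellke \cite{GS} showed that $D(5,1)$ is false, and log-convexity of Fisher information fails in the plane \cite{ZFGW}.

These results concern individual inequalities. In this paper, we determine the reach of the method itself. Call the procedure {\em complete} for a class of forms if, with the SDP solved exactly, it proves every true inequality \eqref{eq-main} in the class.

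\begin{theorem}\label{th-1}
Let $m,n\ge1$.
\begin{enumerate}
\item[(a)] Every constraint is a linear combination of those generated by the procedure.
\item[(b)] If $m=1$, or if $n=1$ and $m\le3$, the procedure is complete.
\item[(c)] For every other pair $(m,n)$, the cone of forms satisfying \eqref{eq-main} is not semialgebraic. In particular, some true inequality with rational coefficients cannot be proved by the procedure.
\end{enumerate}
\end{theorem}

The forms coming from $D(m,n)$ are {\em invariant}, that is, unchanged by orthogonal changes of coordinates. For invariant forms we settle all pairs except $(m,n)=(3,6)$.

\begin{theorem}\label{th-2}
The procedure is complete for invariant forms if $m\le2$ or $(m,n)=(3,1)$. The cone of invariant forms satisfying \eqref{eq-main} is not semialgebraic if $m\ge4$, or if $m=3$ and $n\notin\{1,6\}$.
\end{theorem}

\begin{table}[ht]
\centering
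\begin{tabular}{lcccc}
\hline
 & $m=1$ & $m=2$ & $m=3$ & $m\ge4$\\
All forms, $n=1$ & Yes & Yes & Yes & No\\
All forms, $n\ge2$ & Yes & No & No & No\\
Invariant forms, $n\ge2$ & Yes & Yes & No for $n\ne6$ & No\\
\hline
\end{tabular}
\caption{Yes: the procedure is complete. No: the cone is not semialgebraic.}
\label{tab1}
\end{table}

In the cases marked Yes in Table \ref{tab1}, the procedure decides \eqref{eq-main}: if the SDP is infeasible, the inequality is false. In the cases marked No, no finite enlargement makes it complete. Indeed, by the Tarski--Seidenberg theorem, the forms certified by an SDP of fixed size are a semialgebraic set. The same is true if SOS is replaced by pointwise nonnegativity, as in the method of J\"ungel and Matthes \cite{JM}, or if denominators of bounded degree and order are allowed.

Here is an example with $(m,n)=(4,1)$ and $u=\log p_t$. For every $M$ there is a $K$ such that
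\begin{equation}\label{eq-ex}
M\int u'^8p_t\,\d x\le\int\Big[K\big(u'u'''-\tfrac35u''^2\big)^2+u''^4+u'^2u'''^2+u''''^2\Big]p_t\,\d x
\end{equation}
for all $p$ and $t$. The least such $K$ grows at least exponentially in $M$. For large $M$, the procedure cannot prove \eqref{eq-ex} with any $K$ (Remark \ref{rem-ex}).

Theorem \ref{th-1} is an analogue of Hilbert's theorem on nonnegative polynomials \cite{Hilbert}, together with Scheiderer's theorem that these have no SDP representation outside Hilbert's cases \cite{Sch}. Nonnegative polynomials in $\nabla\log p_t$ form a linear section of our cone. Hence \cite{Sch} already excludes an SDP representation for $m\ge2$, $n\ge4$ and for $m\ge3$, $n=3$. That section is semialgebraic, and it says nothing about $n\le2$ or about invariant forms. Gaps between variational problems and their convex relaxations are studied in \cite{FT,KR}, and the limit measures in Section \ref{sec-high} are versions of the occupation measures used there. Detecting a non-semialgebraic set by a rate of growth is a standard idea; see \cite{Ent} for the cone of discrete entropy vectors.

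Among the positive results, part (a) rests on the classical description of null Lagrangians \cite{Olver}, and the case $m=1$ is elementary. The case $(2,1)$ uses power-like trial functions as in \cite{Laugesen,JM}. Invariant SOS inequalities with $m=2$ were derived in \cite{JM2}; we prove that there are no other invariant inequalities of that order.

Section \ref{sec-pre} finds all constraints and gives two criteria. Section \ref{sec-yes} treats the complete cases. Sections \ref{sec-high} and \ref{sec-two} prove the negative results for $m\ge3$ and $m=2$, respectively. Section \ref{sec-conc} discusses what remains open.

\section{The procedure and its constraints}\label{sec-pre}

\subsection{Preliminaries}

Let $u=\log p_t$, and give $u_\alpha=\partial^\alpha u$, $|\alpha|\ge1$, the {\em weight} $|\alpha|$. Let $\F_{k,n}$ be the space of polynomials in the $u_\alpha$ whose monomials have weight $k$. The $u_\alpha$ and the ratios $\partial^\alpha p_t/p_t$ are polynomials in each other, with weights preserved. Thus $E\mapsto E/p_t^k$ identifies the $k$th-order differential forms with $\F_{k,n}$, and we call its elements forms as well. We write
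$$v=\nabla u,\qquad s=|v|^2,\qquad A=(\partial_i\partial_ju)_{i,j},\qquad a={\rm tr}\,A,\qquad\hat\partial_iG=e^{-u}\partial_i(e^uG).$$

\begin{define}
A form $F\in\F_{2m,n}$ is {\em valid} if $\int Fp_t\,\d x\ge0$ for all $p$ and all $t>0$. It is a {\em constraint} if $F$ and $-F$ are both valid. Let $\V_{m,n}$ be the cone of valid forms, and put
$$\C_{m,n}=\sum_{i=1}^n\hat\partial_i\F_{2m-1,n},\qquad
\Sigma_{m,n}=\C_{m,n}+\Big\{\sum_jG_j^2:\ G_j\in\F_{m,n}\Big\}.$$
\end{define}

A {\em test function} is a smooth real function $u$ on a finite disjoint union $T$ of rectangular flat $n$-tori. It defines the functional $\av F=\int_TFe^u\,\d x$, which vanishes on $\C_{m,n}$. These functionals form a convex cone, because we may add constants to $u$ and take disjoint unions. A smooth function on $\R^n$ that is constant outside a compact set can be regarded as a test function on a large torus. The next lemma is proved in Appendix A.

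\begin{lemma}\label{lm-torus}
A form $F$ is valid if and only if $\av F\ge0$ for every test function.
\end{lemma}

Hence $\Sigma_{m,n}\subset\V_{m,n}$. By Fubini's theorem we also have
\begin{equation}\label{eq-sec}
\V_{m,n}=\V_{m,n'}\cap\F_{2m,n}\qquad\hbox{for }n'\ge n.
\end{equation}

\subsection{Find all the constraints}

\begin{lemma}\label{lm-cons}
The space of constraints is $\C_{m,n}$.
\end{lemma}
\begin{proof}
If $F$ is a constraint, then $\av F=0$ for all test functions. The first variation gives
$$e^uF+\sum_{|\alpha|\ge1}(-\partial)^\alpha\Big(e^u\frac{\partial F}{\partial u_\alpha}\Big)=0.$$
Finitely many derivatives of a test function at a point can be prescribed freely. So the identity $F=-\sum_{|\alpha|\ge1}(-\hat\partial)^\alpha(\partial F/\partial u_\alpha)$ holds between polynomials, and $F\in\C_{m,n}$.
\end{proof}

Let $G$ be a monomial of weight $2m-1$ in the ratios $\partial^\alpha p_t/p_t$. The integration by parts of \cite[Lemma 2.3]{GYG}, applied to the factor $\partial_ip_t$ of $p_t^{2m-1}G\,\partial_ip_t$, produces $\hat\partial_iG$. This proves Theorem \ref{th-1}(a).

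\begin{lemma}\label{lm-quad}
Modulo $\C_{m,n}$, every form of weight $2m$ is a sum of products of two forms of weight $m$.
\end{lemma}
\begin{proof}
Every monomial can be written as $Gu_\alpha G'$ with $G$ and $G'$ of weight at most $m$. We use induction on $|\alpha|$. If $G$ or $G'$ has weight $m$, we are done. Otherwise $|\alpha|\ge2$. Write $u_\alpha=\partial_iu_\beta$. Then $Gu_\alpha G'\equiv-(\hat\partial_iG)u_\beta G'-Gu_\beta\,\partial_iG'$, and the induction hypothesis applies.
\end{proof}

Thus the reduction to a quadratic form in Step 5 of \cite[Procedure 2.1]{GYG} never fails, and the procedure proves exactly the forms in $\Sigma_{m,n}$.

\subsection{Two criteria}

Call a linear functional $L$ on $\F_{2m,n}$ {\em positive} if it vanishes on $\C_{m,n}$ and $L(G^2)>0$ for all nonzero $G\in\F_{m,n}$. Call a functional on a subspace $\mathcal U\subset\F_{2m,n}$ {\em realizable} if it is a limit on $\mathcal U$ of functionals $\av\cdot$.

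\begin{lemma}\label{lm-yes}
The cone $\Sigma_{m,n}$ is closed. If every positive functional is realizable on $\mathcal U$, then $\V_{m,n}\cap\mathcal U\subset\Sigma_{m,n}$.
\end{lemma}
\begin{proof}
For each $G\ne0$ some test function has $\av{G^2}>0$. By compactness of the unit sphere of $\F_{m,n}$, a finite union of them gives a positive functional $L_0$. Along a convergent sequence in $\Sigma_{m,n}$ the values of $L_0$ are bounded, hence so are the Gram matrices of the SOS parts. Therefore $\Sigma_{m,n}$ is closed.

If $F\in\mathcal U\setminus\Sigma_{m,n}$, some $L$ is nonnegative on $\Sigma_{m,n}$ and has $L(F)<0$. Adding a small multiple of $L_0$ makes $L$ positive. Then $L$ is realizable on $\mathcal U$, so $F$ is not valid.
\end{proof}

For three pointwise nonnegative forms $N,P,Q\in\F_{2m,n}$, define the {\em trade-off function}
$$g(\delta)=\inf\{\av Q:\ u\hbox{ is a test function},\ \av N=1,\ \av P<\delta\},\qquad\delta>0.$$

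\begin{lemma}\label{lm-no}
Let $N,P,Q\in\mathcal U$ have coefficients that are rational functions of a parameter $\eps$ in an interval. Suppose that each trade-off function $g_\eps$ is finite and tends to $\infty$ as $\delta\to0$. If $\V_{m,n}\cap\mathcal U$ is semialgebraic, then
$$g_\eps(\delta)\sim c_\eps\delta^{-\kappa(\eps)}\qquad(\delta\to0)$$
with $c_\eps>0$ and $\kappa(\eps)>0$, and $\kappa$ takes only finitely many values.
\end{lemma}
\begin{proof}
Let $K_\eps$ be the closure of the convex cone of vectors $(\av N,\av P,\av Q)$. By the bipolar theorem it is the dual cone of $\{c\in\R^3:c_1N+c_2P+c_3Q\in\V_{m,n}\}$. Moreover $g_\eps(\delta)=\inf\{q:(1,r,q)\in K_\eps,\ r<\delta\}$. By the Tarski--Seidenberg theorem \cite{BCR}, $g_\eps(\delta)$ is a semialgebraic function of $(\eps,\delta)$. For fixed $\eps$, its Puiseux expansion gives the stated asymptotics.

The graph lies in the zero set of a nonzero polynomial $\Phi(\eps,\delta,g)$. For all but finitely many $\eps$ we have $\Phi(\eps,\cdot,\cdot)\ne0$. Two of its monomials $\delta^ig^j$ and $\delta^{i'}g^{j'}$ must then have the same order as $\delta\to0$, so $\kappa(\eps)=(i-i')/(j-j')$.
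\end{proof}

\section{The complete cases}\label{sec-yes}

For $m=1$, Lemma \ref{lm-quad} reduces every form to a quadratic form $q(v)$. The test function $\cos(k\cdot x)$ gives a positive multiple of $q(k)$, for any $k\in\R^n$. So a valid $q$ is an SOS.

In the other cases we use the realizable functional $L_\infty$ obtained from $u=\tau\cos x_1-2\log\tau$ as $\tau\to0$. The limit exists by Lemma \ref{lm-quad}, and it vanishes on all monomials with three or more factors.

\subsection{The univariate case with $m=3$}\label{sec-31}

Put $m_1=u'''$, $m_2=u'u''$ and $m_3=u'^3$. We have the constraints
\begin{equation}\label{eq-c31}
\hat\partial(u'^5)=5m_2m_3+m_3^2,\qquad\hat\partial(u'^3u'')=m_1m_3+3m_2^2+m_2m_3.
\end{equation}
Let $L$ be positive with $L(m_3^2)=1$. Choose $\alpha,\beta\in\R$ so that $S=m_1+\alpha m_2+\beta m_3$ satisfies $L(Sm_2)=L(Sm_3)=0$. By \eqref{eq-c31},
\begin{equation}\label{eq-m31}
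L(m_2m_3)=-\tfrac15,\qquad3L(m_2^2)=\beta+\tfrac{1-\alpha}5.
\end{equation}
Positivity gives $L(m_2^2)>1/25$, which is equivalent to
\begin{equation}\label{eq-pi}
\Pi(-\tfrac15)>0,\qquad\hbox{where }\Pi(\xi)=2\xi^2+\alpha\xi+\beta.
\end{equation}

\begin{lemma}\label{lm-ode}
If \eqref{eq-pi} holds, there are test functions with $\av{m_3^2}=1$ and $\av{S^2}\to0$.
\end{lemma}
\begin{proof}
Along a solution of $S=0$ with $v=u'\ne0$, the ratio $\xi=u''/v^2$ satisfies
\begin{equation}\label{eq-ric}
\frac{\d\xi}{\d u}=-\Pi(\xi),\qquad\frac{\d\log|v|}{\d u}=\xi,\qquad\frac{\d}{\d u}\log(e^u|v|^5)=1+5\xi.
\end{equation}
Let $I$ be the component of $\{\Pi>0\}$ that contains $-1/5$. It is $\R$, $(\xi_*,\infty)$ or $(-\infty,\xi_*)$. Take the solution with $u(0)=u'(0)=0$, where $u''(0)=1$ in the first two cases and $u''(0)=-1$ in the third. This solution is even. For $x>0$ the ratio $\xi$ starts at an infinite end of $I$ and, by \eqref{eq-ric}, runs monotonically through $I$.

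Suppose $I=\R$. As $\xi\to-\infty$, $u$ converges and $v\sim c|\xi|^{-1/2}$. Thus $u''$ converges and $\d x=\d u/v$ is integrable. The solution reaches a second critical point, and it is even about that point too. Hence it is a nonconstant periodic function with $S=0$.

In the other cases $|u|\to\infty$ as $\xi\to\xi_*$, because $\Pi(\xi_*)=0$. Either $u\to+\infty$ and $\xi_*<-1/5$, or $u\to-\infty$ and $\xi_*>-1/5$. In both cases \eqref{eq-ric} gives $e^u|v|^5\to0$. Stop at a point $x_0$, with values $u_0,v_0,\xi_0$ and $\xi_0$ close to $\xi_*$. Continue by
$$v(x_0+\sigma/|v_0|)=v_0f(\sigma),\qquad0\le\sigma\le1,$$
where $f$ is the quadratic with $f(0)=1$, $f'(0)=\xi_0\,{\rm sgn}\,v_0$ and $f(1)=0$. The added piece contributes $O(e^{u_0}|v_0|^5)$ to $\av{S^2}$, and this tends to $0$. Even reflection gives a periodic $C^2$ function with bounded third derivative, which we mollify. Since $\av{m_3^2}$ stays bounded below, we can normalize it.
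\end{proof}

Along this sequence $\av{Sm_3}\to0$. By \eqref{eq-c31}, $\av{m_2m_3}$ and $\av{m_2^2}$ converge to the values in \eqref{eq-m31}, and then $\av{Sm_2}\to0$. So the limit agrees with $L$ on all products of two of $S,m_2,m_3$, except that it vanishes on $S^2$. Adding a positive multiple of $L_\infty$ gives $L$, by Lemma \ref{lm-quad}. By Lemma \ref{lm-yes}, the procedure is complete for $(3,1)$.

\begin{remark}
As an illustration, \eqref{eq-c31} and the constraint $\hat\partial(u'u''^2)$ give
$$\av{u'''^2-\tfrac{12}5u''^3}=\av{(u'''+\tfrac{12}5u'u''+\tfrac{14}{25}u'^3)^2}.$$
Here $\Pi(-1/5)=4/25$, so by Lemma \ref{lm-ode} the constant $12/5$ cannot be increased. The inequality $D(3,1)$ is $\av{u'''^2-2u''^3}\ge0$.
\end{remark}

\subsection{Invariant forms with $m=2$}\label{sec-inv2}

Put $B=A+\frac13vv^T$ and $b={\rm tr}\,B$. By Lemma \ref{lm-quad} and averaging over the orthogonal group, every invariant form is, modulo constraints, a linear combination of $|B|^2$, $b^2$, $B(v,v)$, $bs$ and $s^2$. The divergences of $e^usv$ and $e^u(av-Av)$ give the constraints
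$$2B(v,v)+bs,\qquad b^2-|B|^2+\tfrac13\big(bs-B(v,v)\big).$$
Let $L$ vanish on the constraints, with $L(s^2)=1$. On invariant forms it is determined by $y=L(bs)$ and $z=L(b^2)$, since
$$L(B(v,v))=-y/2,\qquad L(|B|^2)=z+y/2.$$

Let $n\ge2$. We use two families of expressions $S$, each with an associated value of $y$:
\begin{align*}
{\rm(I)}\quad&S=a+\theta s,&y&=\tfrac13-\theta;\\
{\rm(II)}\quad&S=\hbox{the traceless part of }A+\theta vv^T,&y&=\tfrac{2(n-1)}{n+2}\big(\theta-\tfrac13\big).
\end{align*}
The listed value is the one for which $L(Ss)=0$ in (I), or $L(S(v,v))=0$ in (II). For this $y$ we have $L(|S|^2)=c(z-z_S)$, with $c>0$ and a number $z_S$ depending only on $S$. So a positive $L$ with this $y$ has $z\ge z_S$.

Suppose there are test functions with $\av{|S|^2}/\av{s^2}\to0$. They realize the point $(y,z_S)$, and adding multiples of $L_\infty$ realizes all $(y,z)$ with $z\ge z_S$. It remains to find such test functions for enough values of $y$. With $r=|x|$ and $\theta\ne0$, the following functions solve $S=0$.
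\begin{center}
\begin{tabular}{clcc}
\hline
Family & $e^{\theta u}$ & Domain & Condition\\
I & $1-r^{2-n}$, or $\log r$ if $n=2$ & $r>1$ & $0<\theta<1/3$\\
II & $1-r^2$ & $r<1$ & $0<\theta<1/3$\\
I & $1+r^{2-n}$, for $n\ge3$ & $r>0$ & $(n-2)/\theta<n-4$\\
II & $1+r^2$ & $r\ge0$ & $2/\theta<4-n$\\
\hline
\end{tabular}
\end{center}
Put $\ell=|r-1|$ near the end $r=1$ of the domain, and $\ell=r$ near the ends $r=0$ and $r=\infty$. There the derivatives of $u$ of order $j\ge1$ are $O(\ell^{-j})$. Interpolating between $u$ and a constant across a shell of thickness $\ell/2$ adds $O(e^ur^{n-1}\ell^{-3})$ to $\av{|S|^2}$. Under the listed conditions this tends to $0$ at each end, except possibly at $r=\infty$ in family I with $n\ge3$. At that end the derivatives are $O(r^{2-n-j})$, and the cost is $O(r^{-n})$. This gives the required test functions.

Let $y_0=\frac{2(n-1)}{3(n+2)}$ and, for $n\ne4$, $y_1=\frac{2(n-1)}{3(4-n)}$. The first two rows cover $y\in(0,\frac13)$ and $y\in(-y_0,0)$. The last two rows cover, respectively,
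$$\begin{array}{lll}
(\frac13,y_1)&\hbox{and}\quad(-\infty,-y_0)\cup(y_1,\infty)&\hbox{if }n=2,3,\\[2pt]
(\frac13,\infty)&\hbox{and}\quad(-\infty,-y_0)&\hbox{if }n=4,\\[2pt]
(-\infty,y_1)\cup(\frac13,\infty)&\hbox{and}\quad(y_1,-y_0)&\hbox{if }n\ge5,
\end{array}$$
where $y_1=1/3$ for $n=2$. Only finitely many values of $y$ are missed. We can move $L$ off these values by adding an arbitrarily small multiple of a suitable $\av\cdot$. Hence every positive $L$ is realizable on invariant forms.

For $n=1$ every form of weight $4$ is invariant, and the first constraint forces $y=0$. Take $u=\theta^{-1}\log(1-x^2)$, cut off as above, and let $\theta\uparrow1/3$. Then $\av{s^2}\to\infty$ while $\av{(a+\theta s)^2}$ stays bounded. This realizes $z=0$, and hence every $z\ge0$.

By Lemma \ref{lm-yes}, Theorem \ref{th-1}(b) and the first assertion of Theorem \ref{th-2} are proved.

\section{The incomplete cases with $m\ge3$}\label{sec-high}

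In this section, we apply Lemma \ref{lm-no} to invariant forms, with $N=s^m$. The form $P$ will vanish on $u=-|x|^k$, where $k$ is chosen so that the integral of $Q$ diverges slowly.

\subsection{Model functions and limit measures}

Let $k\ne0$ and $x\in\R^j$ with $j\le n$. Fix a smooth function $\psi$ with $\psi(z)=0$ for $z\le1/2$ and $\psi(z)=z$ for $z\ge1$. For $0<\tau<1$ put
$$u_\tau=-\tau\psi(|x|^k/\tau),\qquad d_0=(2m-j)/k.$$
A monomial of weight $2m$ with $d$ factors is $O(|x|^{dk-2m})$, uniformly in $\tau$. Using the variable $z=|x|^k$, we see that its integral against $e^{u_\tau}$ is
\begin{equation}\label{eq-model}
O\Big(\int_{\tau/2}^\infty z^{d-d_0-1}e^{-z}\d z\Big),\quad\hbox{of which the set $\{|x|^k\le\tau\}$ contributes }O(\tau^{d-d_0}).
\end{equation}
The integral of $N$ is bounded below. Replacing $u_\tau$ by $\psi(u_\tau+R)-R$ changes each integral by $O(R^Ce^{-R})$ as $R\to\infty$. For either sign of $k$, the new function is smooth and is constant outside a compact set. We extend it trivially in the other $n-j$ variables, with period $1$. So $u_\tau$ may be used to bound the trade-off function from above.

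For lower bounds, take a test function with $\av N=1$. Let $\E$ be the expectation for the probability measure $s^me^u\d x$ on $\{v\ne0\}$, and write $\dot G=s^{-1}v\cdot\nabla G$. The divergence theorem for $e^us^{m-1}Gv$ gives
\begin{equation}\label{eq-div}
\E\Big[\dot G+\Big(1+\frac as+(m-1)\frac{\dot s}s\Big)G\Big]=0,\qquad\hbox{where }\ \frac{\dot s}s=\frac{2A(v,v)}{s^2}.
\end{equation}
Below, $\zeta$ is a nonzero constant multiple of $a/s$, and $W\in C_c^\infty(\R)$. Each vector field that we use is $W(\zeta)$ times a cubic form in $v$ with smooth coefficients. Since $|\nabla\zeta|=O(s^{-1})$ where $\zeta$ is bounded, such a field extends by zero to a $C^1$ field across $\{v=0\}$. So the divergence theorem applies.

\begin{lemma}\label{lm-rho}
Let $\lambda>0$, and let $\rho$ be a probability measure on $\R$ such that
\begin{equation}\label{eq-rho}
\int\big[\zeta^2W'(\zeta)+(1-\lambda\zeta)W(\zeta)\big]\d\rho=0\qquad\hbox{for all }W\in C_c^\infty(\R).
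\end{equation}
Then $\int|\zeta|^{\lambda+1}\d\rho=\infty$.
\end{lemma}
\begin{proof}
The unit mass at $0$ does not satisfy \eqref{eq-rho}, so $\rho$ charges $(0,\infty)$ or $(-\infty,0)$. There \eqref{eq-rho} is the linear equation $(\zeta^2\rho)'=(1-\lambda\zeta)\rho$. Its distributional solutions are the multiples of $|\zeta|^{-\lambda-2}e^{-1/\zeta}$.
\end{proof}

\subsection{The case $m\ge4$}

Let $n$ be arbitrary. Put $\nu=(11-2m)/5$ and
\begin{gather*}
S_1=Av-av,\qquad S_2=v\cdot\nabla a-\nu a^2,\\
P=s^{m-3}|S_1|^2+s^{m-4}S_2^2,\qquad Q=s^{m-4}\big(a^4+s|\nabla a|^2+|{\rm Hess}\,a|^2\big).
\end{gather*}

\begin{lemma}\label{lm-m4}
As $\delta\to0$, we have $g(\delta)\to\infty$ and $g(\delta)=O(\log(1/\delta))$.
\end{lemma}
\begin{proof}
Take $j=1$ and $k=(2m-1)/(2m-6)$, so that $d_0=2m-6$. Since $(k-2)/(k-1)=\nu$, the form $P$ vanishes on $-|x_1|^k$. Its monomials have $2m-4$ factors, and those of $Q$ have at least $2m-6$. By \eqref{eq-model}, $\av P=O(\tau^2)$ and $\av Q=O(\log(1/\tau))$. This gives the upper bound.

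If $g$ were bounded, there would be test functions with $\av N=1$, $\av P\to0$ and $\av Q\le C$. Put
$$\xi=\frac as,\quad\zeta=-\frac{2m-1}5\xi,\quad\eta_1=\frac{S_1\cdot v}{s^2},\quad\eta_2=\frac{S_2}{s^2},\quad q=\frac{({\rm Hess}\,a)(v,v)}{s^3}.$$
Then $\E[\eta_1^2+\eta_2^2]\to0$ and $\E[\xi^4+q^2]\le C$. Along a subsequence the laws of $\zeta$ converge weakly to a probability measure $\rho$. We have
$$\dot s/s=2\xi+2\eta_1,\qquad\dot\xi=(\nu-2)\xi^2+\eta_2-2\xi\eta_1.$$
Since $2-\nu=(2m-1)/5$, it follows that $\dot\zeta=\zeta^2+O(|\eta_1|+|\eta_2|)$ where $\zeta$ is bounded. Thus \eqref{eq-div} with $G=W(\zeta)$ gives \eqref{eq-rho} with $\lambda=5$.

Next,
$$v\cdot\nabla S_2=({\rm Hess}\,a)(v,v)+S_1\cdot\nabla a+(1-2\nu)a(S_2+\nu a^2),$$
and therefore
$$\dot\eta_2=q+\nu(1-2\nu)\xi^3+s^{-3}S_1\cdot\nabla a+O\big(|\eta_2|(|\xi|+|\eta_1|)\big).$$
By the Cauchy--Schwarz inequality, $\E|s^{-3}S_1\cdot\nabla a|\le\sqrt{\av P\av Q}\to0$. So \eqref{eq-div} with $G=W(\zeta)\eta_2$ gives
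$$\E\big[W(\zeta)\big(q+\nu(1-2\nu)\xi^3\big)\big]\to0.$$
The coefficient $\nu(1-2\nu)=(11-2m)(4m-17)/25$ is not zero. Hence
$$\Big|\int W\zeta^3\d\rho\Big|\le C'\|W\|_{L^2(\rho)}\qquad\hbox{for all }W\in C_c^\infty(\R).$$
Taking $W$ to be $\zeta^3$ times a cutoff, we get $\int\zeta^6\d\rho<\infty$. This contradicts Lemma \ref{lm-rho}.
\end{proof}

By Lemma \ref{lm-no}, the cone of valid invariant forms is not semialgebraic for $m\ge4$.

\begin{remark}\label{rem-ex}
For $(m,n)=(4,1)$, inequality \eqref{eq-ex} says that $KP+Q-MN$ is valid. For $M>0$ it holds with $K=M/\delta$ whenever $g(\delta)\ge M$. The upper bound on $g$ forces $K\ge e^{cM}$ for large $M$. The pairs $(M,K)$ for which the procedure succeeds form a semialgebraic set. If $M$ were unbounded on this set, the infimum of $K$ would be a semialgebraic function of all large $M$, and so would grow at most polynomially. Hence $M$ is bounded on this set.
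\end{remark}

\subsection{The case $m=3$}

Let $n\ge2$, $n\ne6$ and $0<\eps<1$. Put $k=(6-n)/(2+\eps)$. Then $k\notin\{0,2\}$ and $k+n-2>0$. Define
$$h=\frac a{k+n-2},\qquad B=A-hI,\qquad P=s|B|^2-|Bv|^2,\qquad Q=sa^2+|\nabla a|^2.$$

\begin{lemma}\label{lm-m3}
As $\delta\to0$, we have $g_\eps(\delta)\to\infty$ and $g_\eps(\delta)=O(\delta^{-\eps/(2-\eps)})$.
\end{lemma}
\begin{proof}
Take $j=n$, so that $d_0=2+\eps$. For $u=-|x|^k$ the matrix $B$ is a multiple of $vv^T$, so $P=0$. The monomials of $P$ have four factors, and those of $Q$ have at least two. By \eqref{eq-model}, $\av P=O(\tau^{2-\eps})$ and $\av Q=O(\tau^{-\eps})$. This gives the upper bound.

Suppose now that $\av N=1$, $\av P\to0$ and $\av Q\le C$. With $\omega=v/|v|$ we have $P\ge\frac s2|B-B(\omega,\omega)\omega\omega^T|^2$ and ${\rm tr}\,B=(k-2)h$. Hence
\begin{equation}\label{eq-A}
A=h\big(I+(k-2)\omega\omega^T\big)+s\Gamma,\qquad\E|\Gamma|^2\le C'\av P\to0.
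\end{equation}
Put $\zeta=-kh/s$ and $q=s^{-2}v\cdot\nabla h$. The expectations of $\zeta^2$, $q^2$ and $s^{-3}|\nabla a|^2$ are bounded. Pass to a subsequence along which the laws of $\zeta$ converge to a probability measure $\rho$.

Let $S=Av-(k-1)hv=s\Gamma v$. Then
$${\rm div}\,S=(n-1)v\cdot\nabla h+|A|^2-(k-1)(k+n-2)h^2.$$
Where $\zeta$ is bounded, \eqref{eq-A} turns this into
$$s^{-2}{\rm div}\,S=(n-1)\Big(q-\frac{k-2}{k^2}\zeta^2\Big)+O(|\Gamma|+|\Gamma|^2).$$
Apply the divergence theorem to $e^usW(\zeta)S$. The terms in which $S$ is not differentiated are bounded by a constant times $e^us^3|\Gamma|(1+|\Gamma|+s^{-3/2}|\nabla a|)$, so their integrals tend to $0$. We obtain
\begin{equation}\label{eq-q}
\E\Big[W(\zeta)\Big(q-\frac{k-2}{k^2}\zeta^2\Big)\Big]\to0.
\end{equation}
Since $k\ne2$ and $\E q^2$ is bounded, it follows as before that $\int\zeta^4\d\rho<\infty$.

On the other hand,
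$$\frac as=-\frac{k+n-2}k\zeta,\qquad\frac{\dot s}s=-\frac{2(k-1)}k\zeta+O(|\Gamma|),\qquad\dot\zeta=-kq-\zeta\frac{\dot s}s.$$
Use \eqref{eq-div} with $G=W(\zeta)$, and \eqref{eq-q} with $W'$ in place of $W$. This gives \eqref{eq-rho} with $\lambda=(5k+n-6)/k=3-\eps$. By Lemma \ref{lm-rho}, $\int|\zeta|^{4-\eps}\d\rho=\infty$, a contradiction.
\end{proof}

If the cone of valid invariant forms were semialgebraic, Lemma \ref{lm-no} would give $0<\kappa(\eps)\le\eps/(2-\eps)$ for all $\eps\in(0,1)$, with only finitely many values of $\kappa$. This is impossible, and Theorem \ref{th-2} is proved.

\section{The incomplete cases with $m=2$}\label{sec-two}

By Section \ref{sec-inv2}, we must now use forms that are not invariant. Let $n=2$, with coordinates $(x,y)$, and let $0<\eps<1$. Put $\phi=e^{u/(3-\eps)}$, $w=\phi_x$, $S=\phi\phi_{yy}-w^2$, and
$$N=\frac{w^4}{\phi^4},\qquad P=\frac{S^2+\phi^2\phi_{xy}^2}{\phi^4},\qquad Q=\frac{w^2\phi_y^2+\phi^2\phi_{xx}^2}{\phi^4}.$$
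These belong to $\F_{4,2}$ and have coefficients rational in $\eps$. We will show that $\av P$ can be made small by a fine sawtooth in $x$. We then show that such an oscillation has to persist over a long range of $y$, which makes $\av Q$ very large.

\subsection{Construct approximate solutions}

\begin{lemma}\label{lm-fin}
$g_\eps(\delta)<\infty$ for all $\delta>0$.
\end{lemma}
\begin{proof}
Let $b(y)$ be the even solution of $bb''=1$ with $b(0)=1$. It satisfies $b'^2=2\log b$, is defined on $\R$, and is unbounded. For large $Y$ let $b_0=b(Y)$ and $b_1=b'(Y)$. On $[Y,Y+b_0/b_1]$, replace $b$ by the parabola with value $b_0$ and slope $b_1$ at $Y$ and with second derivative $-b_1^2/b_0$. Its slope vanishes at the right end. Even reflection gives a positive periodic $C^1$ function with bounded second derivative, again denoted by $b$. Over one period,
$$\int b^{-1-\eps}(bb''-1)^2\d y=O\big(b_0^{-\eps}(\log b_0)^{3/2}\big),\qquad\int b^{-1-\eps}\d y\ge c>0.$$
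Fix $Y$ large, and mollify $b$.

Let $f$ be smooth and periodic, with $|f'|\le1$ everywhere and $|f'|=1$ outside a small fraction of the period. Put $\phi=b(y)+\sigma f(x/\sigma)$, so that $\phi_{xy}=0$. As $\sigma\to0$,
$$\frac{\av P}{\av N}\to\frac{\iint b^{-1-\eps}(bb''-f'^2)^2\,\d x\d y}{\iint b^{-1-\eps}f'^4\,\d x\d y}.$$
By the choice of $Y$ and $f$, this can be made arbitrarily small.
\end{proof}

\subsection{A lower bound for the trade-off function}

At a point $(x,y)$ with $w\ne0$, and for $h>0$, put
$$\tau=\frac{h|w|}\phi,\qquad R(x,y,h)=\min\Big\{1,\ \max_{|\sigma|\le h}\frac{|\phi(x+\sigma,y)-\phi(x,y)-\sigma w|}{h|w|}\Big\}.$$
Like the $\beta$-numbers of Jones \cite{Jones}, $R$ measures the deviation from a line at scale $h$. Let $\M$ be the Hardy--Littlewood maximal operator in $x$, and put
$$G_1=\M\big(\phi^{(1-\eps)/2}\phi_{xx}\big),\qquad G_2=\M\big(\phi^{(1-\eps)/2}\phi_{xy}\big).$$
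The maximal theorem gives $\iint G_1^2\le C\av Q$ and $\iint G_2^2\le C\av P$, where $C$ does not depend on the periods.

\begin{lemma}\label{lm-R}
Where $w\ne0$, the function $R$ is locally Lipschitz in $y$. If also $\tau\le1/4$, then
$$R\le C\tau\phi^{(1+\eps)/2}\frac{G_1}{w^2},\qquad|\partial_yR|\le C\phi^{-(1-\eps)/2}\frac{G_2}{|w|},$$
the second bound for almost every $y$.
\end{lemma}
\begin{proof}
Let $h_*\le h$ be the largest number such that the numerator in $R$ is at most $h|w|$ for all $|\sigma|\le h_*$. Its maximum over this range is $Rh|w|$. On this range $|\phi(x+\sigma,y)-\phi(x,y)|\le2h|w|\le\phi(x,y)/2$. By Taylor's formula,
$$Rh|w|\le h\int_{-h_*}^{h_*}|\phi_{xx}(x+\sigma,y)|\,\d\sigma\le Ch^2\phi^{-(1-\eps)/2}G_1,$$
which is the first bound.

The maximum in $R$ is taken over a compact family of absolute values of smooth functions, so $R$ is locally Lipschitz. Where $R=1$ we have $\partial_yR=0$ almost everywhere. Where $R<1$ we have $h_*=h$, and
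$$|\partial_yR|\le\frac1{h|w|}\int_{-h}^h|\phi_{xy}(x+\sigma,y)|\,\d\sigma+\frac{2|\phi_{xy}(x,y)|}{|w|}.$$
This gives the second bound.
\end{proof}

Let $\d\mu=\phi^{-1-\eps}w^4\d x\d y$, a measure of total mass $\av N$. The next lemma says that $\phi$ cannot be nearly linear in $x$ at most points. It is proved in Appendix B.

\begin{lemma}\label{lm-hardy}
There is a $c_\eps>0$ such that, for all test functions and all $\tau\in[1/8,1/4]$,
$$\int R\big(x,y,\tau\phi/|w|\big)\,\d\mu\ge c_\eps\av N.$$
\end{lemma}

\begin{lemma}\label{lm-key}
For all test functions and all $\Lambda\ge2$,
\begin{equation}\label{eq-key}
\av N\le C_\eps\Big(\Lambda^\eps\sqrt{\av N\av P}+\Lambda^{\eps-1}\av Q\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. The function $\chi(\tau)=\chi_0(\tau)-\chi_0(\Lambda\tau)$ is nonnegative and is supported in $J=[1/(8\Lambda),1/4]$. Put $z=\phi_y/|w|$, $\Theta(z)=z/\sqrt{1+z^2}$, and
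$$\Psi(x,y,h)=|w|^{3-\eps}h^{-1-\eps}\chi(\tau)\,\Theta(z)\,R(x,y,h),$$
with $\Psi=0$ where $w=0$. For fixed $x$ and $h$, $\Psi$ vanishes wherever $|w|$ is small. So it is Lipschitz and periodic in $y$, and $\int\partial_y\Psi\,\d y=0$.

Differentiate $\Psi$ in $y$ and use $\phi_{yy}=(w^2+S)/\phi$. Since $\tau\chi'(\tau)$ and $z\Theta'(z)$ are bounded uniformly in $\Lambda$, Lemma \ref{lm-R} gives
$$\partial_y\Psi=\frac{|w|^{4-\eps}}{h^{1+\eps}\phi}\bigg\{\big[-\tau\chi'(\tau)z\Theta(z)+\chi(\tau)\Theta'(z)\big]R+{\bf1}_J(\tau)\,O\Big(\frac{|S|+\phi^{(1+\eps)/2}G_2}{w^2}\Big)\bigg\}.$$
The error collects the term containing $S$ and the terms in which $w$ or $R$ is differentiated. Integrate over $x,y,h$, and replace $h$ by the variable $\tau$. The factor in front becomes $\tau^{-1-\eps}\d\tau\,\d\mu$, and all terms are absolutely integrable. Since $\int_J\tau^{-1-\eps}\d\tau\le C_\eps\Lambda^\eps$, the Cauchy--Schwarz inequality gives
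\begin{equation}\label{eq-flux}
\iint\big[-\tau\chi'(\tau)z\Theta(z)+\chi(\tau)\Theta'(z)\big]R\,\frac{\d\tau}{\tau^{1+\eps}}\,\d\mu\le C_\eps\Lambda^\eps\sqrt{\av N\av P}.
\end{equation}

The integrand can be negative only for $1/(8\Lambda)\le\tau\le1/(4\Lambda)$. By the first bound of Lemma \ref{lm-R}, the integral of its negative part is at most
$$C\Lambda^{\eps-1}\iint\phi^{-(1+\eps)/2}|w\phi_y|\,G_1\,\d x\d y\le C'\Lambda^{\eps-1}\av Q.$$
On a fixed subinterval of $(1/8,1/4)$, both $\chi=\chi_0$ and $-\tau\chi'$ are bounded below by a positive constant. Also $\inf_z\big(z\Theta(z)+\Theta'(z)\big)>0$. By Lemma \ref{lm-hardy}, the integral of the positive part is at least $c'_\eps\av N$. Together with \eqref{eq-flux}, this proves \eqref{eq-key}.
\end{proof}

\subsection{Proof of Theorem \ref{th-1}(c)}

Let $\av N=1$ and $\av P<\delta$, with $\delta$ small. Choose $\Lambda$ in \eqref{eq-key} so that $C_\eps\Lambda^\eps\sqrt\delta=1/2$. Then
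$$g_\eps(\delta)\ge c''_\eps\,\delta^{-(1-\eps)/(2\eps)}.$$
By Lemma \ref{lm-fin}, $g_\eps$ is finite. The exponents are unbounded as $\eps\to0$, so by Lemma \ref{lm-no} the cone $\V_{2,2}$ is not semialgebraic.

A linear section of a semialgebraic set is semialgebraic. So, by Theorem \ref{th-2}, neither $\V_{3,2}$ nor any $\V_{m,1}$ with $m\ge4$ is semialgebraic. By \eqref{eq-sec}, the same holds in all higher dimensions. This covers every pair in Theorem \ref{th-1}(c).

Finally, $\Sigma_{m,n}$ is closed and semialgebraic, and it has nonempty interior by Lemma \ref{lm-quad}. For these pairs it is a proper subset of the convex cone $\V_{m,n}$. Therefore $\V_{m,n}\setminus\Sigma_{m,n}$ contains an open set, and hence a form with rational coefficients.\qed

\section{Conclusion and discussion}\label{sec-conc}

For each order and dimension, either the procedure of \cite{GYG} decides all inequalities \eqref{eq-main}, or no finite SDP does. Its failures are never caused by missing constraints of the same order. They occur because the SDP admits functionals that are not realizable by densities.

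The same classification holds for periodic inequalities $\int Fe^{\gamma u}\d x\ge0$ with $\gamma\ne0$, by the substitution $u\mapsto\gamma u$. Such inequalities arise when entropies are constructed for nonlinear evolution equations \cite{JM}. In one space variable and weight at most $6$, the SOS condition for them is thus necessary as well as sufficient.

Three limitations should be noted. First, we do not decide $D(4,2)$. Our results show only that for $(m,n)=(4,2)$ an infeasible SDP does not by itself refute an inequality, even an invariant one. Second, the case of invariant forms with $(m,n)=(3,6)$ remains open, because the exponent $k$ in Lemma \ref{lm-m3} vanishes there. Third, we treat homogeneous inequalities for arbitrary densities. It would be interesting to have the corresponding classification for log-concave densities, as studied in \cite{ZAG,GYG2}.

\section*{Appendix A. Proof of Lemma \ref{lm-torus}}

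Let $\gamma_t$ be the density of $Z_t$. Suppose $F$ is valid. It suffices to consider a test function $u$ on one torus $T$, which we lift to $\R^n$. Put $f=e^u$, $p=cf\gamma_R$ with $c$ a normalizing constant, and $\lambda=R/(R+t)$. Completing the square gives
$$p_t(x)=c\,\gamma_{R+t}(x)\,(f*\gamma_{\lambda t})(\lambda x).$$
In the variable $y=\lambda x$, the measure $p_t\,\d x$ is $c\,\gamma_{\lambda R}(y)(f*\gamma_{\lambda t})(y)\d y$. Let $R\to\infty$ and $t\to0$. Each derivative $\partial^\alpha\log p_t(x)$ equals $u_\alpha(y)+o(1)+O(|y|/R)$, uniformly in $y$. The average of a continuous periodic function against $\gamma_{\lambda R}$ tends to its mean. Hence $c^{-1}\int Fp_t\,\d x\to\av F/|T|$, and $\av F\ge0$.

Conversely, suppose $\av F\ge0$ for all test functions. For a positive smooth function $f$ put
$$G(f)=\sum_{1\le|\alpha|\le2m}f\,\big|\partial^\alpha f/f\big|^{2m/|\alpha|}.$$
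By Young's inequality, $|fF|\le CG(f)$ when $F$ is evaluated at $\log f$. The ratio $\partial^\alpha p_t/p_t$ is the conditional expectation, given $X_t$, of a polynomial in $Z_t$. So $G(p_t)$ is integrable by Jensen's inequality.

Let $f_L=\sum_{k\in\mathbb Z^n}p_t(\cdot+Lk)$ and $Q_L=[-L/2,L/2]^n$. Then $\log f_L$ is a test function. As a function of $f$ and its derivatives, $G$ is convex and homogeneous of degree one, hence subadditive. Therefore $G(f_L)\le G(p_t)+r_L$ on $Q_L$, where $r_L\ge0$ and
$$\int_{Q_L}r_L\,\d x=\int_{\R^n\setminus Q_L}G(p_t)\,\d x\to0\qquad(L\to\infty).$$
Also $\int_{Q_L}|\partial^\alpha(f_L-p_t)|\,\d x\to0$ for each $\alpha$. So along a subsequence the derivatives of order at most $2m$ converge almost everywhere. By the generalized dominated convergence theorem, the values $\av F$ for $\log f_L$ converge to $\int Fp_t\,\d x$. Hence $F$ is valid.\qed

\section*{Appendix B. Proof of Lemma \ref{lm-hardy}}

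Fix $y$ and $\tau$, and regard $\phi$ as a periodic function of $x\in\R$. Let $\eta>0$ be small. The constants $C$ and the $O$-terms below are absolute. Call $x$ {\em good} if $w(x)\ne0$ and $R(x,y,\tau\phi/|w|)\le\eta$. We show that the good points carry at most a fixed fraction, less than one, of $\int\phi^{-1-\eps}w^4\d x$.

Let $\ell_x$ be the tangent line of $\phi$ at $x$, and put $q_x=\ell_x/\phi(x)$. If $x$ is good, then
\begin{equation}\label{eq-good}
|\phi-\ell_x|\le\eta\phi(x)\quad\hbox{on the interval }\{|q_x-1|\le1/8\}.
\end{equation}
Let $J_x=\{0.9\le q_x\le0.95\}$, an interval of length $\phi(x)/(20|w(x)|)$. By \eqref{eq-good}, the mean of $w$ on $J_x$ is $(1+O(\eta))w(x)$. So Jensen's inequality gives $w(x)^4\le(1+C\eta)|J_x|^{-1}\int_{J_x}w^4$. By Fubini's theorem and periodicity,
\begin{equation}\label{eq-fub}
\int_{\rm good}\phi^{-1-\eps}w^4\d x\le(1+C\eta)\int w(x')^4I(x')\,\d x',
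\end{equation}
where both integrals are over one period,
$$I(x')=20\int_{E(x')}|w|\phi^{-2-\eps}\d x,\qquad E(x')=\{x\in\R:\ x\hbox{ is good and }x'\in J_x\}.$$

Fix $x'$ with $E(x')\ne\emptyset$. For $x\in E(x')$ and $q=q_x(x')$, \eqref{eq-good} gives $\phi(x')=(q+O(\eta))\phi(x)$. The interval in \eqref{eq-good} contains the interval with center $x'$ and radius $\phi(x)/(40|w(x)|)$. For two points of $E(x')$, the tangent lines thus differ by $O(\eta)\phi(x')$ on the smaller of these two intervals. So their slopes agree up to a factor $1+O(\eta)$.

Let $\bar w$ be one of these slopes, and use the variable $\sigma=1+\bar w(x-x')/\phi(x')$. Since $w(x)(x-x')=(1-q)\phi(x)$, on $E(x')$ we have
$$\sigma=\frac1q+O(\eta)=\frac{\phi(x)}{\phi(x')}+O(\eta).$$
It follows that
$$I(x')\le(1+C\eta)\,\phi(x')^{-1-\eps}\cdot20\int_{1/0.95}^{1/0.9}\sigma^{-2-\eps}\d\sigma\le(1+C\eta)\,0.95^\eps\,\phi(x')^{-1-\eps},$$
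because the integral equals $\int_{0.9}^{0.95}q^\eps\d q$.

Choose $\eta=\eta(\eps)$ so that $\vartheta=(1+C\eta)^2\,0.95^\eps<1$. By \eqref{eq-fub}, the good points carry at most the fraction $\vartheta$ of the mass. At the other points with $w\ne0$ we have $R>\eta$. Integrating over $y$ proves the lemma with $c_\eps=\eta(1-\vartheta)$.\qed

\end{document}
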